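# Distance Metric Learning under Unknown Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for tracking a Mahalanobis metric from pairwise constraints charge the learner for the distance the metric travels. They are therefore vacuous when the data keep rotating, even at a constant rate. We determine the cost of tracking a rotating metric when the rotation is never observed. In dimension $n$, over $T$ rounds, against metrics of bounded Frobenius norm with total angular acceleration at most $A$, the minimax dynamic regret is

$$\Theta\Big(\min\Big\{T,\ \sqrt{T(n+\log T)}+(nA)^{1/4}T^{3/4}\Big\}\Big)$$

with universal constants. The speed of rotation does not appear, and a steady rotation costs as much as $n+\log T$ parameters although it has order $n^2$ of them. A single strongly adaptive learner attains this rate without knowing $A$. We also give a polynomial-time learner that tolerates non-rotational drift and is optimal for steady rotation up to a factor $\sqrt{\log(nT)}$.

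## 1 Introduction

Distance-based methods for clustering and classification need a metric suited to the task. Such a metric can be learned from pairs of points labeled similar or dissimilar. When the task or the features change over time, the metric has to be tracked.

Greenewald, Kelley and Hero [1] posed this tracking problem. Their algorithm, COMID-SADL, has dynamic regret controlled on every time interval by the path length $\sum_t\|M_{t+1}-M_t\|$ of the comparator metrics. To simulate continuous drift, they rotate the dataset a little at each step.

Path length can be a poor measure for rotation. If the data turn by a fixed angle $\theta$ per step, the path length is of order $\theta T$, and even optimal path-length bounds are linear in $T$. Yet two matrices determine the whole sequence of metrics. We ask how well such a metric can be tracked by a learner that sees only the constraints, and what happens when the angular velocity itself changes.

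We answer both questions up to universal constants. Unknown steady rotation, at any speed, raises the minimax regret from $\sqrt T$ to $\sqrt{T(n+\log T)}$. Changes of angular velocity of total size $A$ add $(nA)^{1/4}T^{3/4}$. Thus, for $T\gg n$, the average regret can be made small exactly when the average angular acceleration is small compared with $1/n$.

### 1.1 Related Work

The algorithm of [1] combines mirror descent for metric learning [3] with the strongly adaptive ensemble of Daniely, Gonen and Shalev-Shwartz [4]. Later work replaced random selection by averaging [2] and reduced the overhead of the ensemble [5]. The optimal dependence on the path length $P$ is $\sqrt{T(1+P)}$ [6], and it can be attained on all intervals up to logarithms [7]. Second differences of the comparator have also been used as a measure of drift [8]. Under steady rotation both measures grow linearly.

The closest results are those that allow persistent motion. Hall and Willett [9] measure the deviation of the comparator from a dynamical model, and handle an unknown model by covering its parameter space. For steady rotation this gives regret $O(n\sqrt{T\log T})$ using $T^{\Theta(n^2)}$ learners. Zhang, Cutkosky and Paschalidis [10] expand the comparator in a dictionary, such as Fourier modes, and pay for the square root of its sparsity; see [11] for a kernel version. A steadily rotating metric contains up to order $n^2$ frequencies, so this bound is at best of order $n\sqrt T$. We reduce $n$ to $\sqrt n$, in polynomial time, and show that $\sqrt n$ is necessary. We know of no earlier bound in terms of angular acceleration. The problem differs from learning a fixed rotation [12] and from predicting the observed outputs of a linear system [13].

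We use several existing tools.

- The optimal learner comes from the Rademacher relaxation of Rakhlin, Shamir and Sridharan [14].
- We bound multilinear forms by Gaussian smoothing and the variational inequality, in the manner of [15, 16].
- The efficient learner runs one potential per frequency, as in [10]. It uses the matrix exponential potential of [17, 18] and the constraint reduction of [19, 7].

The new step is to show that, under bounded acceleration, the metric stays concentrated on the same pairs of spectral bands of the rotation, and that all these pairs share one variance budget.

Section 2 formalizes the problem. Section 3 gives two interval learners, and Section 4 places them in an ensemble. Section 5 states the regret bounds, Section 6 applies them, and Section 7 concludes. The proofs are in Sections 8–12.

## 2 Problem Formulation

Throughout, $n\ge3$ and $T\ge2$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^*Y)$. The letters $c,C$ denote positive universal constants that may change from line to line. The unit circle is $\mathbb T$, and $\Omega_N\subset\mathbb T$ is the set of $N$th roots of unity.

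At time $t$ the learner outputs a metric $\hat M_t$ in

$$\mathcal K=\{M\in\mathbb R^{n\times n}: M\succeq0,\ \|M\|_F\le1\}.$$

It then receives a pair of points with difference $u_t$, where $\|u_t\|_2\le1$, and a label $y_t$, equal to $+1$ for similar and $-1$ for dissimilar. As in [1, 3], the loss at threshold $\mu$ is

$$f_t(M)=\max\{0,\ 1-y_t(\mu-u_t^TMu_t)\}.\tag{1}$$

Our upper bounds use only two facts. The set $\mathcal K$ is a closed convex subset of the unit Frobenius ball of symmetric matrices. Each $f_t$ is convex and has, at every point, a symmetric subgradient of Frobenius norm at most 1. After rescaling, the bounds therefore cover other radii and Lipschitz regularizers. They also cover a bounded learned threshold, appended to $M$ as an extra diagonal entry.

A *comparator* $\mathbf w$ on an interval $I=[q,s]$ consists of metrics $M_t\in\mathcal K$ and orthogonal matrices $Q_t$, for $t\in I$. The dynamic regret of an algorithm $\mathcal B$ is

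$$R_{\mathcal B,\mathbf w}(I)=\sum_{t\in I}\big(f_t(\hat M_t)-f_t(M_t)\big).$$

The *angular acceleration* and the *non-rotational drift* of $\mathbf w$ are

$$\alpha(I)=\sum_{q\le t<s}\|Q_{t+1}-Q_t\|,\qquad \gamma(I)=\sum_{q\le t<s}\|M_{t+1}-Q_tM_tQ_t^T\|_F.$$

We call $\mathbf w$ *rotating* if $\gamma(I)=0$. This is how a metric evolves when the dataset is rotated by $Q_t$ at step $t$. The rotation is *steady* if also $\alpha(I)=0$. Taking $Q_t=I_n$ makes $\gamma$ the path length.

Let $\mathcal W(\tau,A)$ be the set of rotating comparators on $[1,\tau]$ with angular acceleration at most $A$. The matrices $Q_t$ are never shown to the learner and need not be close to the identity.

## 3 Interval Learners

Both learners run on an interval of known length $\tau$, whose times we number $1,\dots,\tau$. After playing $\hat M_t$, each takes a subgradient $G_t$ of $f_t$ at $\hat M_t$ with $\|G_t\|_F\le1$.

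### 3.1 Fourier Update

Set $\Lambda=\log(16n\tau(\tau+1))$ and $\eta=\min\{1/2,\sqrt{n\Lambda/\tau}\}$. For each $z\in\Omega_{8\tau}$ the learner stores a Hermitian $2n\times2n$ matrix $S_t(z)$, with $S_0(z)=0$. It computes

$$Z_t=\frac{\eta}{16n\tau}\sum_{z\in\Omega_{8\tau}}\operatorname{Re}\Big(z^t\big[e^{S_{t-1}(z)}\big]_{21}+\bar z^{\,t}\big[e^{S_{t-1}(z)}\big]_{12}\Big),$$

where the subscripts denote $n\times n$ blocks and the real part is entrywise. It plays the Frobenius projection $\hat M_t$ of $Z_t$ onto $\mathcal K$.

Let $H_t$ be the projection of $-G_t$ onto $\{H:\langle H,Z_t-\hat M_t\rangle\le0\}$. The update is

$$S_t(z)=S_{t-1}(z)+\eta X_t(z)-\eta^2X_t(z)^2,\qquad X_t(z)=\begin{pmatrix}0&z^tH_t\\ \bar z^{\,t}H_t&0\end{pmatrix}.\tag{2}$$

Counting an eigendecomposition as $O(n^3)$ operations, a round costs $O(\tau n^3)$. The learner never estimates the rotation.

### 3.2 Minimax Update

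This learner takes a budget $A$. Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs. Call a sequence of real symmetric matrices $G_r$ *admissible* if $\|G_r\|_F\le1$ and $G_r$ depends only on the signs before time $r$. Define

$$\Gamma_t(G_1,\dots,G_t)=\sup_{G_{t+1},\dots,G_\tau}\mathbb E\sup_{\mathcal W(\tau,A)}\Big[2\sum_{r>t}\epsilon_r\langle G_r,M_r\rangle-\sum_{r\le t}\langle G_r,M_r\rangle\Big],$$

where the outer supremum is over admissible sequences driven by $\epsilon_{t+1},\dots,\epsilon_\tau$. Following [14], the learner plays

$$\hat M_t\in\arg\min_{M\in\mathcal K}\ \max_{G=G^T,\ \|G\|_F\le1}\big[\langle G,M\rangle+\Gamma_t(G_1,\dots,G_{t-1},G)\big].\tag{3}$$

We do not claim that (3) can be computed efficiently.

## 4 Fourier-SADL and Minimax-SADL

We use the ensemble of [4, 1], with the averaging of [2]. Let $\mathcal I$ be the set of dyadic intervals $[i2^j,(i+1)2^j-1]$ contained in $[1,T]$. Each $J\in\mathcal I$ has its own learner $\mathcal B_J$, with outputs $M_t(J)$, and a rate $\eta_J=\min\{1/4,\sqrt{\log(2T)/|J|}\}$.

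**Algorithm 1 (SADL).** Initialize $w(J)=\eta_J$ for all $J\in\mathcal I$. For $t=1,\dots,T$:

1. Output $\hat M_t=\sum_{J\ni t}w(J)M_t(J)\big/\sum_{J\ni t}w(J)$.
2. Receive $f_t$ and pass it to every $\mathcal B_J$ with $J\ni t$.
3. For each $J\ni t$, set $r_t(J)=f_t(\hat M_t)-f_t(M_t(J))$ and multiply $w(J)$ by $1+\eta_Jr_t(J)$.

*Fourier-SADL* uses the learner of Section 3.1. *Minimax-SADL* uses the learner of Section 3.2, with budget $(n+\log T)^2/(n|J|)$ on $J$. Both need only $n$ and $T$ as inputs.

## 5 Strongly Adaptive Dynamic Regret

**Theorem 1 (Minimax-SADL).** *For every loss sequence, every interval $I\subseteq[1,T]$ and every rotating comparator $\mathbf w$ on $I$,*

$$R_{\text{Minimax-SADL},\mathbf w}(I)\le C\Big(\sqrt{|I|(n+\log T)}+\big(n\,\alpha(I)\big)^{1/4}|I|^{3/4}\Big).$$

Regret never exceeds $2T$, so the next result shows that Theorem 1 is sharp on $[1,T]$ for all $n$, $T$ and $A$.

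**Theorem 2 (Lower Bound).** *For every $A\ge0$ there are fixed vectors $u_1,\dots,u_T$ of norm at most 1 such that, with loss (1), $\mu=1$ and independent uniform labels, every possibly randomized algorithm $\mathcal B$ satisfies*

$$\mathbb E\sup_{\mathbf w\in\mathcal W(T,A)}R_{\mathcal B,\mathbf w}([1,T])\ge c\min\Big\{T,\ \sqrt{T(n+\log T)}+(nA)^{1/4}T^{3/4}\Big\}.$$

*This holds even if $\mathcal B$ knows $A$ and the comparators have rank one.*

Since rank one suffices, the minimax rate is the same when the Frobenius bound in $\mathcal K$ is replaced by a nuclear norm bound.

**Theorem 3 (Fourier-SADL).** *Fourier-SADL uses $O(Tn^3)$ operations per round. For every loss sequence, every interval $I\subseteq[1,T]$ and every comparator $\mathbf w$ on $I$,*

$$R_{\text{Fourier-SADL},\mathbf w}(I)\le C\sqrt{n\log(nT)}\,\Big(\sqrt{(1+\gamma(I))|I|}+\alpha(I)^{1/4}|I|^{3/4}\Big).$$

For steady rotation, Theorem 3 is optimal up to $\sqrt{\log(nT)}$. In the acceleration term it loses a further factor $n^{1/4}$.

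These bounds depend on the rotation acting on the data. For vectors in $\mathbb R^d$ moved by an unknown orthogonal map, regret $c\sqrt{dT}$ is unavoidable when $T\ge d$ (see the end of Section 12). An analysis that treats $M_t$ as such a vector cannot give less than order $n\sqrt T$.

## 6 Examples

**Discrete changes.** Suppose $[1,T]$ splits into $K$ periods of steady rotation, with arbitrary changes of clustering and angular velocity between them. Applying Theorem 1 to each period gives total regret $O(\sqrt{KT(n+\log T)})$.

**A varying drift rate.** Let $Q_t=\exp(\theta_tS)$, with $S$ skew-symmetric and $\|S\|\le1$. Suppose $\theta_t\ge0$ rises to a maximum $\theta$ and then falls. Then $\alpha\le2\theta$, and the regret is $O(\sqrt{T(n+\log T)}+(n\theta)^{1/4}T^{3/4})$. The optimal path-length bound for this family is of order $\sqrt T+\sqrt\theta\,T$.

**Independent increments.** If the $Q_t$ are small independent random rotations, as in the simulations of [1, 2], the acceleration is comparable to the speed. Our bounds then give no improvement over path-length bounds. The gain comes from persistence of the angular velocity.

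## 7 Conclusion and Future Work

We found the minimax cost of tracking a metric under unobserved rotation. It depends on the dimension and the angular acceleration, and is independent of the speed. One learner attains it without knowing the acceleration, and a polynomial-time learner nearly attains it for steady rotation.

We do not know whether the factor $n^{1/4}$ in Theorem 1 can be achieved in polynomial time. We also leave open the sharp dependence on $n$ for full-rank metrics bounded only in operator norm.

## 8 Regret of the Ensemble

The following reduction uses the multiplicative weights argument of [4, 1].

**Theorem 4.** *Fix a comparator $\mathbf w$ on $I$ and numbers $\rho,\beta>0$. Suppose $R_{\mathcal B_J,\mathbf w}(J)\le\rho\sqrt{|J|}$ for every $J\in\mathcal I$ with $J\subseteq I$, $|J|\alpha(J)\le\beta$ and $\gamma(J)\le1$. Then, with $p=1+\gamma(I)+\sqrt{2|I|\alpha(I)/\beta}$,*

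$$R_{\mathrm{SADL},\mathbf w}(I)\le14\big(\rho+8\sqrt{\log 2T}\big)\sqrt{p|I|}.$$

*Proof.* By convexity, $\sum_{J\ni t}w(J)r_t(J)\le0$. Hence $\sum_{J\in\mathcal I}w(J)/\eta_J$ never increases, and it starts at $|\mathcal I|\le2T$. We have $|r_t(J)|\le2$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Therefore

$$\sum_{t\in J}r_t(J)\le\min\Big\{2|J|,\ \frac{\log2T}{\eta_J}+4\eta_J|J|\Big\}\le8\sqrt{|J|\log2T}.$$

Cut $I$ greedily into maximal pieces $I'=[q',s']$ satisfying

$$s'-q'\le|I|/p,\qquad\alpha(I')\le\alpha(I)/p,\qquad\gamma(I')\le\gamma(I)/p.$$

Each of these quantities is additive over the steps $t\to t+1$, so each condition causes at most $p$ cuts. There are thus at most $4p$ pieces. A piece is either a singleton or has length at most $2|I|/p$. In both cases $|I'|\alpha(I')\le\beta$ and $\gamma(I')\le1$, and the same holds for its subintervals.

The maximal dyadic subintervals of $I'$ partition it, with at most two of each length. The square roots of their lengths sum to at most $7\sqrt{|I'|}$. So the regret on $I'$ is at most $7(\rho+8\sqrt{\log2T})\sqrt{|I'|}$. Sum over the pieces using Cauchy–Schwarz. ∎

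## 9 Fourier Learner Dynamic Regret

**Theorem 5.** *For every orthogonal $Q$ and all $M_1,\dots,M_\tau\in\mathcal K$, the learner of Section 3.1 has regret at most*

$$9\Big(1+\sum_{t<\tau}\|M_{t+1}-QM_tQ^T\|_F\Big)\sqrt{n\tau\Lambda}.$$

*Proof.* If $\eta=1/2$, then $\tau\le4n\Lambda$ and the trivial bound $2\tau$ suffices. Assume $\eta=\sqrt{n\Lambda/\tau}$.

We have $\|H_t\|_F\le1$ and $H_t=-G_t-b_t(Z_t-\hat M_t)$ for some $b_t\ge0$. Since $\hat M_t$ is a projection, $\langle Z_t-\hat M_t,M_t-\hat M_t\rangle\le0$. Hence

$$f_t(\hat M_t)-f_t(M_t)\le\langle G_t,\hat M_t-M_t\rangle\le\langle H_t,M_t-\hat M_t\rangle.$$

Let $\Phi_t=(16n\tau)^{-1}\sum_z\operatorname{tr}e^{S_t(z)}$, so that $\Phi_0=1$. The Golden–Thompson inequality and $e^{x-x^2}\le1+x$ for $|x|\le1/2$ give

$$\operatorname{tr}e^{S_t(z)}\le\operatorname{tr}\big(e^{S_{t-1}(z)}(I_{2n}+\eta X_t(z))\big).$$

Summing over $z$ gives

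$$\Phi_t-\Phi_{t-1}\le\langle H_t,Z_t\rangle\le\langle H_t,\hat M_t\rangle\le1.$$

This has two consequences. First, $\sum_t\langle H_t,\hat M_t\rangle\ge-1$, so the regret is at most $1+\sum_t\langle H_t,M_t\rangle$. Second, $\Phi_t\le\tau+1$, so $S_t(z)\preceq\Lambda I_{2n}$ for all $t$ and $z$.

Put

$$F_t(z)=\sum_{r\le t}z^rH_r,\qquad V=\eta\sum_{r\le\tau}H_r^2+\frac\Lambda\eta I_n.$$

Then $\operatorname{tr}V\le2\sqrt{n\tau\Lambda}$. Because $X_r(z)^2=H_r^2\oplus H_r^2$, the bound on $S_t(z)$ implies

$$\begin{pmatrix}0&F_t(z)\\F_t(z)^*&0\end{pmatrix}\preceq V\oplus V.$$

Thus $\|V^{-1/2}F_t(z)V^{-1/2}\|\le1$ on $\Omega_{8\tau}$. Bernstein's inequality says that $\max_{\mathbb T}|g'|\le\tau\max_{\mathbb T}|g|$ for polynomials $g$ of degree at most $\tau$. Applied to each bilinear form of this matrix, it extends the bound to all of $\mathbb T$, with $1$ replaced by $(1-\pi/8)^{-1}<2$.

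Let $v_j$ be an orthonormal eigenbasis of $Q$, with eigenvalues $\lambda_j$. For any $E=\sum_{j,k}e_{jk}v_jv_k^*$ and any $r$,

$$\begin{aligned}\Big|\sum_{t=r}^\tau\langle H_t,Q^tEQ^{-t}\rangle\Big|&=\Big|\sum_{j,k}e_{jk}\,v_k^*\,(F_\tau-F_{r-1})(\lambda_j\bar\lambda_k)\,v_j\Big|\\&\le4\sum_{j,k}|e_{jk}|\sqrt{(v_j^*Vv_j)(v_k^*Vv_k)}\ \le\ 4\|E\|_F\operatorname{tr}V.\end{aligned}$$

Finally, $M_t=\sum_{r\le t}Q^tE_rQ^{-t}$, where $E_1=Q^{-1}M_1Q$ and $E_r=Q^{-r}(M_r-QM_{r-1}Q^T)Q^r$ for $r\ge2$. Apply the last display to each $E_r$ and sum. ∎

## 10 Minimax Learner Dynamic Regret

**Theorem 6.** *Against every comparator in $\mathcal W(\tau,A)$, the learner of Section 3.2 has regret at most*

$$C\Big(\sqrt{\tau(n+\log\tau)}+(nA)^{1/4}\tau^{3/4}\Big).$$

Lemma 1 reduces the theorem to a bound on a random sum. Lemmas 2 and 3 control that sum on a block of time. We then join the blocks so that the logarithmic cost of locating a frequency is paid only once.

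### 10.1 Reduction to Random Signs

The first lemma is standard [14]. We include its proof because our comparators vary in time.

**Lemma 1.** *The regret of (3) is at most*

$$\Gamma_0=2\sup_{G\ \mathrm{admissible}}\mathbb E\sup_{\mathcal W(\tau,A)}\sum_t\epsilon_t\langle G_t,M_t\rangle.$$

*Proof.* Fix $G_1,\dots,G_{t-1}$ and let $F(G)=\Gamma_t(G_1,\dots,G_{t-1},G)$ for any symmetric $G$. This function is convex and Lipschitz, and

$$\Gamma_{t-1}=\sup_{\|H\|_F\le1}\tfrac12\big(F(2H)+F(-2H)\big).$$

Let $G,G'$ be independent draws from any distribution on the unit ball, with mean $\bar G$. Using $M_t\in\mathcal K$, then Jensen's inequality, then symmetry,

$$\min_{M\in\mathcal K}\langle\bar G,M\rangle+\mathbb EF(G)\le\mathbb EF(G-\bar G)\le\mathbb EF(G-G')\le\Gamma_{t-1}.$$

By the minimax theorem, (3) ensures $\langle G_t,\hat M_t\rangle+\Gamma_t\le\Gamma_{t-1}$. Sum over $t$, and use $\Gamma_\tau=-\inf_{\mathcal W}\sum_t\langle G_t,M_t\rangle$ and the convexity of $f_t$. ∎

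In bounding $\Gamma_0$, we may let $M_1$ range over all real symmetric matrices with $\|M_1\|_F=1$. This does not decrease the supremum, and we do so for the rest of the section.

### 10.2 Spectral Bands

Put $D_1=I_n$, $D_{t+1}=Q_tD_t$ and $P_t=D_t^TQ_tD_t$. Then $M_t=D_tM_1D_t^T$. Since also $P_t=D_{t+1}^TQ_tD_{t+1}$,

$$\|P_{t+1}-P_t\|=\|Q_{t+1}-Q_t\|.\tag{4}$$

Consider a block of times, numbered $1,\dots,L$, with angular acceleration at most $\delta=1/N$, where $N$ is a positive integer. Let $Q=Q_1$ have orthonormal eigenvectors $v_j$ and eigenvalues $\lambda_j$. Assign each eigenvalue to a nearest point $a\in\Omega_N$, and let $\Pi_a$ be the spectral projector for the eigenvalues assigned to $a$. Then

$$\sum_a\Pi_a=I_n,\qquad\|(Q-aI_n)\Pi_a\|\le\pi\delta.$$

Define

$$\varphi_a(\lambda)=\frac1{1+|\lambda-a|^2/\delta^2},\qquad m_{ab}=\sum_{j,k}|v_j^*M_1v_k|^2\,\varphi_a(\lambda_j)\varphi_b(\lambda_k)>0.$$

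For $\lambda\in\mathbb T$, the $l$th nearest point of $\Omega_N$ is at distance at least $2(l-1)/N$. Consequently

$$\sum_{a\in\Omega_N}\varphi_a(\lambda)\Big(1+\sqrt{|\lambda-a|/\delta}\Big)\le C,\qquad\sum_{a,b}m_{ab}\le C.\tag{5}$$

The next lemma bounds the mass of $M_t$ in each pair of bands uniformly in time, however long the block is.

**Lemma 2.** *Let $Y_t^{ab}=(a\bar b)^{-t}\,\Pi_aM_t\Pi_b$. There are numbers $e_{ab}\ge0$ with $\sum_{a,b}e_{ab}\le4L\delta$ such that*

$$\max_{t\le L}\|Y_t^{ab}\|_F^2\le Cm_{ab},\qquad\frac1\delta\sum_{t<L}\|Y_{t+1}^{ab}-Y_t^{ab}\|_F^2\le C(L\delta\,m_{ab}+e_{ab}).$$

*Proof.* We have $\|Q_t-Q\|\le\delta$, and $\|P_t-Q\|\le\delta$ by (4). Hence $\|D_t^TQD_t-Q\|\le2\delta$. With $\Pi_a'=D_t^T\Pi_aD_t$, it follows that

$$\|(Q-aI_n)\Pi'_a\|\le(\pi+2)\delta.$$

Since $\varphi_a(Q)^{-1}=I_n+\delta^{-2}(Q-aI_n)^*(Q-aI_n)$, we get $\|\varphi_a(Q)^{-1/2}\Pi_a'\|^2\le1+(\pi+2)^2<28$. Therefore

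$$\|Y_t^{ab}\|_F=\|\Pi_a'M_1\Pi_b'\|_F\le28\,\|\varphi_a(Q)^{1/2}M_1\varphi_b(Q)^{1/2}\|_F=28\sqrt{m_{ab}}.$$

Next let $E_t=M_{t+1}-QM_tQ^T$, so $\|E_t\|_F\le2\delta$. As $Q$ commutes with the projectors $\Pi_a$,

$$\|Y^{ab}_{t+1}-Y^{ab}_t\|_F\le\|\Pi_aE_t\Pi_b\|_F+2\pi\delta\|Y^{ab}_t\|_F.$$

Take $e_{ab}=\delta^{-1}\sum_{t<L}\|\Pi_aE_t\Pi_b\|_F^2$. ∎

### 10.3 One Block

The *frequency measure* of a comparator on a block is the probability measure $\nu$ on $\mathbb T$ that places mass $|v_j^*M_1v_k|^2$ at $\lambda_j\bar\lambda_k$ for each pair $(j,k)$.

**Lemma 3.** *Let $L$ be a power of two and let $G_1,\dots,G_L$ be admissible. There are random variables $\psi(z)\ge0$, for $z\in\Omega_L$, which are functions of $\epsilon_1,\dots,\epsilon_L$, satisfy $\mathbb Ee^{\psi(z)}\le2$, and have the following property for every outcome of the signs.*

*Suppose $\Delta:\mathbb T\to\mathbb R$ satisfies $\Delta\ge\psi$ on $\Omega_L$ and $|\Delta(z)-\Delta(z')|\le2\sqrt{L|z-z'|}$ on $\mathbb T$. Then $\Delta\ge-4$, and every rotating comparator with angular acceleration at most $\alpha$ and frequency measure $\nu$ satisfies*

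$$\sum_{t\le L}\epsilon_t\langle G_t,M_t\rangle\le C\sqrt{L\Big(n+L\alpha+\int(\Delta+4)\,d\nu\Big)}.$$

*Proof.* **Step 1: definition of $\psi$.** All Gaussians below are circular complex Gaussians. For a power of two $N\le L$, put $\delta=1/N$ and let $\mathsf P_N$ be the following law of $(\xi,\zeta,\chi)$. The three parts are independent, and $\xi,\zeta$ are standard in $\mathbb C^n$. The process $\chi$ is

$$\chi_1=g_1,\qquad\chi_{t+1}=(1-\delta)\chi_t+\sqrt{2\delta-\delta^2}\;g_{t+1},$$

with independent standard $g_t$. Thus $\mathbb E|\chi_t|^2=1$.

For $z\in\Omega_L$ and an integer $k\ge0$, set

$$\eta_k=\frac{2^k}{(n+2)\sqrt L},\qquad x_t=\eta_k\operatorname{Re}\big(z^t\chi_t\,\zeta^*G_t\xi\big),$$

$$\mathcal Z(z,N,k)=\mathbb E_{\mathsf P_N}\exp\sum_{t\le L}\big(\epsilon_tx_t-x_t^2/2\big).$$

For fixed $(\xi,\zeta,\chi)$, the number $x_t$ depends only on earlier signs. Since $\cosh x\le e^{x^2/2}$, we have $\mathbb E\mathcal Z\le1$. Define

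$$\psi(z)=\log\Big(1+\sum_{N,k}\frac{N}{2^{k+2}L}\,\mathcal Z(z,N,k)\Big).$$

The weights sum to at most 1, so $\mathbb Ee^{\psi(z)}\le2$.

The Donsker–Varadhan inequality states that $\mathbb E_{\mathsf P'}F\le\mathrm{KL}(\mathsf P'\|\mathsf P)+\log\mathbb E_{\mathsf P}e^F$. For every outcome of the signs and every law $\mathsf P'$ with finite moments, it gives

$$\sum_t\epsilon_t\,\mathbb E_{\mathsf P'}x_t\le\tfrac12\sum_t\mathbb E_{\mathsf P'}x_t^2+\mathrm{KL}(\mathsf P'\|\mathsf P_N)+\psi(z)+\log(2^{k+2}L\delta).\tag{6}$$

**Step 2: choice of bands.** Fix the signs, the comparator and $\Delta$. Every point of $\mathbb T$ is within $\pi/L$ of $\Omega_L$, so $\Delta\ge-2\sqrt\pi>-4$.

If $\alpha>1$, the trivial bound $L$ proves the lemma. Otherwise let $N$ be the largest power of two with $N\le L$ and $N\alpha\le1$. Then Lemma 2 applies, and $1\le L\delta\le1+2L\alpha$.

For each band with $d_a=\operatorname{rank}\Pi_a\ge1$, put

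$$\Sigma_a=I_n+\frac n{d_a}\Pi_a,\qquad s_a=\frac{d_a}{n+d_a}.$$

Then $\Sigma_a\Pi_a=\Pi_a/s_a$. Since $\sum_ad_a=n$,

$$\sum_as_a\le1,\qquad\sum_as_a\Sigma_a\preceq2I_n.\tag{7}$$

The sum we must bound equals $\sum_{a,b}U_{ab}$, over nonempty bands, where

$$U_{ab}=\sum_t\epsilon_t\operatorname{Re}\big((a\bar b)^t\operatorname{tr}(G_tY_t^{ab})\big).$$

**Step 3: one pair of bands.** Take $z=a\bar b$, which lies in $\Omega_L$. Define $\mathsf P'$ as follows. Draw independent centered Gaussians $\xi$ and $\zeta$ with covariances $\Sigma_a$ and $\Sigma_b$. Given them, let $\chi$ have its law under $\mathsf P_N$, shifted by

$$h_t=\sqrt{s_as_b/m_{ab}}\ \xi^*Y_t^{ab}\zeta.$$

If $Y=\Pi_aY\Pi_b$, then

$$\mathbb E|\xi^*Y\zeta|^2=\frac{\|Y\|_F^2}{s_as_b},\qquad\mathbb E\big[\xi^*Y\zeta\;\zeta^*G_t\xi\big]=\frac{\operatorname{tr}(G_tY)}{s_as_b}.\tag{8}$$

So the left side of (6) equals $\eta_kU_{ab}/\sqrt{m_{ab}s_as_b}$. Also $\mathbb E|h_t|^2\le C$, by Lemma 2.

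For the variance, any bilinear form $X=\xi^*Y\zeta$ satisfies $\mathbb E|X|^4\le4(\mathbb E|X|^2)^2$. Indeed, given $\zeta$, the variable $X$ is Gaussian, so its conditional fourth moment is twice its squared conditional variance. That variance is a nonnegative combination of exponential variables, so its second moment is at most twice its squared mean. By Cauchy–Schwarz,

$$\mathbb E_{\mathsf P'}x_t^2\le\eta_k^2\,\mathbb E\big[(1+|h_t|^2)\,|\zeta^*G_t\xi|^2\big]\le C\eta_k^2\operatorname{tr}(G_t\Sigma_aG_t\Sigma_b).$$

For the divergence, $\xi$ contributes $\operatorname{tr}\Sigma_a-n-\log\det\Sigma_a\le n$, and $\zeta$ likewise contributes at most $n$. Given $\xi$ and $\zeta$, the shift contributes

$$|h_1|^2+\sum_{t<L}\frac{|h_{t+1}-(1-\delta)h_t|^2}{2\delta-\delta^2}\le|h_1|^2+\frac2\delta\sum_{t<L}|h_{t+1}-h_t|^2+2\delta\sum_{t<L}|h_t|^2.$$

By (8) and Lemma 2, $\mathrm{KL}(\mathsf P'\|\mathsf P_N)\le C(n+L\delta+e_{ab}/m_{ab})$.

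Now put

$$K_{ab}=n+L\delta+\frac{e_{ab}}{m_{ab}}+\psi(a\bar b),\qquad V_{ab}=L+\sum_t\operatorname{tr}(G_t\Sigma_aG_t\Sigma_b).$$

Since $\|\Sigma_a\|,\|\Sigma_b\|\le n+1$, we have $L\le V_{ab}\le(n+2)^2L$. So there is $k\ge0$ with

$$\tfrac12\sqrt{K_{ab}/V_{ab}}<\eta_k\le\sqrt{K_{ab}/V_{ab}}.$$

This $k$ satisfies $2^k\le(n+2)\sqrt{K_{ab}}$. Every term on the right of (6) is then at most $CK_{ab}$, and hence

$$U_{ab}\le C\sqrt{s_as_bV_{ab}}\ \sqrt{m_{ab}K_{ab}}.\tag{9}$$

**Step 4: summation.** By (7),

$$\sum_{a,b}s_as_bV_{ab}\le L+4\sum_t\|G_t\|_F^2\le5L.$$

For any eigenvalues $\lambda,\lambda'$ of $Q$, the assumptions on $\Delta$ give

$$\psi(a\bar b)\le\big(\Delta(\lambda\bar\lambda')+4\big)+2\sqrt{L|a-\lambda|}+2\sqrt{L|b-\lambda'|},$$

and all three terms on the right are nonnegative. Insert this in the definition of $m_{ab}$ and use (5):

$$\sum_{a,b}m_{ab}\,\psi(a\bar b)\le C\int(\Delta+4)\,d\nu+C\sqrt{L\delta}.$$

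Together with (5) and $\sum e_{ab}\le4L\delta$, this yields

$$\sum_{a,b}m_{ab}K_{ab}\le C\Big(n+L\alpha+\int(\Delta+4)\,d\nu\Big).$$

Sum (9) over $a,b$ using Cauchy–Schwarz. ∎

### 10.4 Joining the Blocks

We use the following theorem of Aleksandrov and Peller [20]. *If $F:\mathbb T\to\mathbb C$ satisfies $|F(z)-F(z')|\le H|z-z'|^{1/2}$, then all unitary operators $U,U'$ on a Hilbert space satisfy $\|F(U)-F(U')\|\le CH\|U-U'\|^{1/2}$, with $C$ universal.*

*Proof of Theorem 6.* Fix an admissible sequence. We may assume $A\le2\tau$, since no comparator has larger acceleration. Let $L$ be the largest power of two not exceeding $\min\{\tau,\sqrt{n\tau/A}\}$, and let $B=\lceil\tau/L\rceil\le2\tau/L$. Set $G_t=0$ and $Q_t=Q_\tau$ for $t>\tau$.

Block $i$ starts at $t_i=(i-1)L+1$. Let $\psi_i$ be given by Lemma 3 on this block, conditionally on the earlier signs. Define functions on $\mathbb T$ by $W_0=0$ and

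$$W_i(z)=\max_{z'\in\Omega_L}\Big[W_{i-1}(z')+\psi_i(z')-\sqrt{L|z-z'|}\Big].$$

Each satisfies $|W_i(z)-W_i(z')|\le\sqrt{L|z-z'|}$. So $\Delta_i=W_i-W_{i-1}$ meets the conditions of Lemma 3.

Unrolling the recursion shows that

$$W^*:=\max_{\mathbb T}W_B=\max_{z_1,\dots,z_B\in\Omega_L}\Big[\sum_{i\le B}\psi_i(z_i)-\sum_{i<B}\sqrt{L|z_{i+1}-z_i|}\Big]\ge0.$$

For a fixed path, successive conditioning gives $\mathbb E\exp\sum_i\psi_i(z_i)\le2^B$. The spacing of the roots of unity gives $\sum_{z'\in\Omega_L}e^{-\sqrt{L|z-z'|}}\le C$. Summing over paths, $\mathbb Ee^{W^*}\le L(2C)^B$, and so

$$\mathbb EW^*\le\log L+CB.\tag{10}$$

Now fix a comparator. Let $\nu_i$ be its frequency measure on block $i$, and let $\alpha_i=\sum_{t_i\le t<t_{i+1}}\|Q_{t+1}-Q_t\|$. Then $\sum_i\alpha_i\le A$.

Write $\mathrm{Ad}_P$ for the unitary operator $Y\mapsto PYP^*$ on $\mathbb C^{n\times n}$. Define $D_t$ and $P_t$ as in (4), starting from time 1 of the whole interval. For any function $F$ on $\mathbb T$,

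$$\int F\,d\nu_i=\big\langle M_{t_i},F(\mathrm{Ad}_{Q_{t_i}})M_{t_i}\big\rangle=\big\langle M_1,F(\mathrm{Ad}_{P_{t_i}})M_1\big\rangle.$$

By (4), $\|\mathrm{Ad}_{P_{t_i}}-\mathrm{Ad}_{P_{t_{i+1}}}\|\le2\alpha_i$. The Aleksandrov–Peller theorem therefore gives

$$\Big|\int W_i\,d(\nu_i-\nu_{i+1})\Big|\le C\sqrt{L\alpha_i}\le C(1+L\alpha_i).$$

Summation by parts yields

$$\sum_{i\le B}\int\Delta_i\,d\nu_i=\int W_B\,d\nu_B+\sum_{i<B}\int W_i\,d(\nu_i-\nu_{i+1})\le W^*+C(B+LA).$$

Apply Lemma 3 on each block and sum using Cauchy–Schwarz:

$$\sum_{t\le\tau}\epsilon_t\langle G_t,M_t\rangle\le C\sqrt{\tau\,(nB+LA+W^*)}.$$

The right side does not depend on the comparator. Our choice of $L$ gives $nB+LA\le C(n+\sqrt{n\tau A})$. By (10) and Jensen's inequality,

$$\Gamma_0\le C\sqrt{\tau\big(n+\log\tau+\sqrt{n\tau A}\big)}.$$

Lemma 1 completes the proof. ∎

## 11 SADL Bounds

*Proof of Theorem 1.* Put $\kappa=n+\log T$ and $\beta=\kappa^2/n$. The learner on $J$ has budget $\beta/|J|$. By Theorem 6, its regret against rotating comparators with $|J|\alpha(J)\le\beta$ is at most $C\sqrt{\kappa|J|}$. Theorem 4, with $\gamma(I)=0$, bounds the regret on $I$ by

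$$C\sqrt{\kappa|I|\Big(1+\sqrt{2n|I|\alpha(I)}\big/\kappa\Big)}\le C\Big(\sqrt{\kappa|I|}+(n\alpha(I))^{1/4}|I|^{3/4}\Big).\qquad∎$$

*Proof of Theorem 3.* Suppose $J=[q,s]$ has $|J|\alpha(J)\le1$ and $\gamma(J)\le1$. Then

$$\sum_{q\le t<s}\|M_{t+1}-Q_qM_tQ_q^T\|_F\le\gamma(J)+2|J|\alpha(J)\le3.$$

By Theorem 5, the hypothesis of Theorem 4 holds with $\beta=1$ and $\rho=C\sqrt{n\log(nT)}$. This gives the regret bound. The lengths of the intervals containing any given $t$ sum to at most $2T$, which gives the running time. ∎

## 12 Lower Bound

*Proof of Theorem 2.* Let $y_t=-\epsilon_t$. For $M\in\mathcal K$ we have $0\le u_t^TMu_t\le1$, so $f_t(M)=1+\epsilon_t-\epsilon_tu_t^TMu_t$. Every learner has expected loss 1 per round. It therefore suffices to bound

$$\mathbb E\sup_{\mathcal W(T,A)}\sum_t\epsilon_t\,u_t^TM_tu_t\tag{11}$$

from below. We give two constructions and use whichever is better.

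**The logarithmic term.** Let every $u_t$ be the first coordinate vector. Take $M_t=v_tv_t^T$ with $v_t=(\cos t\theta,\sin t\theta,0,\dots,0)$. This rotation is steady, and $u_t^TM_tu_t=(1+\cos2t\theta)/2$.

Let $g_T(\theta)=\sum_{t\le T}\epsilon_t\cos t\theta$. Salem and Zygmund [21] proved that, almost surely,

$$\liminf_{T\to\infty}\frac{\max_\theta|g_T(\theta)|}{\sqrt{T\log T}}\ge c.$$

By Fatou's lemma, after decreasing $c$ to cover small $T$, we have $\mathbb E\max|g_T|\ge c\sqrt{T\log T}$ for all $T\ge2$. Both $\max g_T$ and $\max(-g_T)$ are nonnegative, and they have the same law. So (11) is at least

$$\tfrac12\mathbb E\max g_T\ge\tfrac14\mathbb E\max|g_T|\ge c\sqrt{T\log T}.$$

**The dimension and acceleration terms.** Put

$$m=\min\Big\{T,\Big\lfloor\frac{n+1}2\Big\rfloor\Big\},\qquad B=\max\Big\{1,\Big\lfloor\min\Big(\frac Tm,\sqrt{\frac{AT}{4\pi m}}\Big)\Big\rfloor\Big\},\qquad h=\Big\lfloor\frac T{Bm}\Big\rfloor.$$

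Then $m\ge2$ and $h\ge\max\{1,T/(2Bm)\}$. Fix orthonormal vectors $e_0,e_1,\dots,e_{m-1},e_1',\dots,e_{m-1}'$ in $\mathbb R^n$.

Index the coordinates of $\mathbb R^m$ by $0,\dots,m-1$. Let $P$ be the cyclic shift $i\mapsto i+1$, with the sign of the wrap-around entry chosen so that $\det P=1$. Write $P=\exp S$, with $S$ real and skew-symmetric and $\|S\|\le\pi$.

Use $B$ consecutive blocks of $mh$ rounds. In each block the comparator chooses $b_i\in\{e_i,e_i'\}$ for $1\le i<m$, and sets

$$O=[e_0,b_1,\dots,b_{m-1}],\qquad Q=\exp(OSO^T/h).$$

At local time $t=0,\dots,mh-1$ its metric is $v_tv_t^T$, with $v_t=Q^te_0$. Then $v_{ih}=b_i$ and $v_{mh}=\pm e_0$, so consecutive blocks join into one rotating comparator. After the last block, keep its rotation.

Each $Q$ satisfies $\|Q-I_n\|\le\pi/h$. So the total angular acceleration is at most

$$\frac{2\pi(B-1)}h\le\frac{4\pi mB(B-1)}T\le A.$$

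At local times $ih+r$, for $1\le i<m$ and integers $0\le r\le h/4$, present $u=e_i$. At all other times present $u=0$. On the $i$th window:

- If $b_i=e_i'$, then $u^TMu=0$.
- If $b_i=e_i$, then $u^TMu=[\exp(rS/h)]_{ii}^2\ge\cos^2(\pi/4)=1/2$.

These values do not depend on the other choices, so the comparator can optimize each window separately.

A window has at least $h/4$ rounds. Khintchine's inequality, $\mathbb E|\sum_r\epsilon_ra_r|\ge(\sum_ra_r^2/2)^{1/2}$, shows that each window contributes at least $\sqrt h/12$ to (11). Thus (11) is at least

$$\frac{B(m-1)\sqrt h}{12}\ge c\sqrt{BmT}\ge c\min\Big\{T,\ \sqrt{nT}+(nA)^{1/4}T^{3/4}\Big\}.$$

The last step uses that either $m=T$ or $m\ge n/2$. ∎

With $B=1$, comparators $v_t$ and linear losses $-\epsilon_tu_t^Tv$, the second construction also proves the bound for vectors quoted in Section 5.
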